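# Sharp Asymptotics for Variational Estimation in a Latent Topic Model with Markovian Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Fang and Ying fitted a latent topic model to process data by a forward-backward variational EM (FB-VEM) algorithm. For $m$ examinees observed for time $\tau$, they stated a $\sqrt m$ normal limit when $m=O(\tau^{\delta})$, $\delta<1$, and the random effects have compact support. We expand the estimator with no restriction on the relative growth of $m$ and $\tau$, allowing Dirichlet and gamma random effects. Every parameter but one fluctuates on the smaller scale $(m\tau)^{-1/2}$, and standard errors can be computed from the output of the algorithm. Under a moment condition we find the leading bias exactly. Its order has four regimes, determined by the smallest Dirichlet parameter. This gives necessary and sufficient growth conditions for a centred normal limit.

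## 1 Introduction

Computer-based assessments record a time-stamped sequence of actions for each examinee. Xu, Fang and Ying (2020) described such process data by a hidden Markov chain of topics, with a personal transition matrix and a personal speed. They estimated the population parameter $\eta$ by maximizing an evidence lower bound (ELBO). Their Theorem 4 states that $\sqrt m(\hat\eta-\eta^*)$ has a nonsingular normal limit if $m=O(\tau^\delta)$ with $\delta<1$. It assumes an interchange of limits, an invertible information matrix, and compactly supported random effects. The last assumption excludes the model's own gamma law.

Several lines of work are related. Hall, Pham, Wand and Wang (2011) found two convergence rates for a variational estimator in a Poisson mixed model. Westling and McCormick (2019) treated variational estimators as M-estimators with records of fixed length. Wang and Blei (2019) and Han and Yang (2019) proved normal approximations for variational posteriors. Zhong, Mukherjee and Sen (2025) obtained tight logarithmic bounds on the ELBO gap in latent Dirichlet allocation. Guo (2026) proved ELBO approximation and approximate ascent results for an anchored variational method in mixed hidden Markov models. For panel data with interior individual effects, Arellano and Bonhomme (2009) and Hahn and Kuersteiner (2011) analysed an incidental parameter bias of order $1/\tau$.

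These results do not give the distribution of the FB-VEM estimator. Dirichlet transition matrices come arbitrarily close to the boundary, where mixing deteriorates and interior expansions fail.

In this paper, we first obtain a limit theorem for all Dirichlet and gamma hyperparameters. It extends the growth range of Xu et al., corrects the form of the limit, and supplies the standard errors that they left as an open problem. We then determine the bias, and show that examinees near the boundary dominate it once a Dirichlet parameter is at most one.

Sections 2 and 3 describe the model and the estimator. Section 4 states the results and Section 5 concludes. Assumptions and proofs are in the appendices.

## 2 Latent Topic Model with Markovian Transition

### 2.1 Notation and setting

There are $m$ independent examinees, $K\ge2$ topics and $V$ event types. A record consists of events $e_0,\dots,e_N$ at times $0=t_0<\dots<t_N$, where $N$ is the first index with $t_N\ge\tau$. Under this stopping rule the likelihood used by FB-VEM, which has no censoring factor, is exact.

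### 2.2 Model specification

Each examinee has a transition matrix $\Lambda=(\lambda_{kl})$ and a speed $\xi$. The topics $z_0,z_1,\dots$ form a Markov chain with matrix $\Lambda$ and known initial law $p^0$. Given the topics, events and gap times are independent. Event $e_n$ is drawn from row $z_n$ of $B=(b_{kv})$, and the gap for a transition $k\to l$ is exponential with rate $\xi e^{g_{kl}}$.

The priors are independent $\mathrm{Dir}(r_{k1},\dots,r_{kK})$ laws for the rows of $\Lambda$, and $\mathrm{Gamma}(a,d)$ for $\xi$. As in the theory of Xu et al., they are held fixed. We write $j=(k,l)$ for an entry, $r_{k+}=\sum_lr_{kl}$, and $r=\min_jr_j$.

Decompose $G=(g_{kl})$ as $g_{kl}=\gamma+\log h_{kl}$ with $\sum\log h_{kl}=0$. Let $\beta$ collect the free coordinates of $(B,\log h)$, and put $\eta=(\beta,\gamma)$. Time is measured in the unit that makes $\gamma^*=0$.

### 2.3 Likelihood function

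Put $y_n=\xi(t_n-t_{n-1})$ and $T=\xi\tau$, where $\xi$ is the true speed. For $\theta'=(\Lambda',\rho)$ with $\Lambda'$ nonnegative, define

$$\ell(\beta,\theta')=\log\sum_ze^{\ell_c(z;\beta,\theta')},\qquad e^{\ell_c}=p^0_{z_0}b_{z_0e_0}\prod_{n=1}^N\lambda'_{z_{n-1}z_n}b_{z_ne_n}\,\rho h_{z_{n-1}z_n}e^{-\rho h_{z_{n-1}z_n}y_n}.$$

A candidate speed $\xi'$ corresponds to $\rho=\xi'e^\gamma/\xi$, whose prior is $\mathrm{Gamma}(a,d')$ with $d'=d\xi e^{-\gamma}$. This rescaling changes the ELBO by a constant. The true value of $\theta'$ is $\theta=(\Lambda,1)$, and a star on $\ell$ or its derivatives denotes evaluation at $(\beta^*,\theta)$.

## 3 Forward-Backward Variational EM Estimator

The estimator $\hat\eta$ maximizes the total ELBO jointly over $\eta$ and the laws $q(z)q(\Lambda')q(\rho)$ of all examinees.

For a law $q$ of $z$, let $n_{kl}$ be the expected transition counts and $X=E_q\sum_nh_{z_{n-1}z_n}y_n$. The best remaining factors are $\mathrm{Dir}(r_{k\cdot}+n_{k\cdot})$ and $\mathrm{Gamma}(a+N,d'+X)$. Call the resulting ELBO $\mathcal E(q,\eta)$, and put $f(\eta)=\max_q\mathcal E(q,\eta)$. With $\psi$ the digamma function, set

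$$\bar\lambda_{kl}=\frac{r_{kl}+n_{kl}}{r_{k+}+n_{k+}},\qquad\tilde\lambda_{kl}=e^{\psi(r_{kl}+n_{kl})-\psi(r_{k+}+n_{k+})},\qquad\tilde\rho=\frac{a+N}{d'+X},\tag{1}$$

and write $\bar\theta=(\bar\Lambda,\tilde\rho)$ and $\tilde\theta=(\tilde\Lambda,\tilde\rho)$.

Every maximizer $q$ is proportional to $e^{\ell_c(z;\beta,\tilde\theta)}$, which is the forward-backward update. The examinee's contribution to the M-step gradient is $U=\nabla_\beta\ell(\beta,\tilde\theta)$. It does not depend on the rescaling and is computable from the data.

## 4 Theoretical Properties of the Estimator

Throughout, $m\to\infty$ and $\tau\to\infty$ at arbitrary relative rates. Appendix A states the assumptions and defines the matrix $\mathcal J$ and the vector $\beta_1$. Assumption A1 is an identifiability condition, and A2 holds for every Dirichlet–gamma model. Let $s_\xi^2=\operatorname{Var}\xi/(E\xi)^2$, which is $1/a$ for the gamma law.

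**Theorem 1.** *Under A1 and A2, $\mathcal J$ is positive definite, and for some $c>0$,*

$$\hat\beta-\beta^*=\frac{Z}{\sqrt{m\tau}}+O_P(\tau^{-1/2-c}),\qquad\hat\gamma-\gamma^*=\frac{Z'}{\sqrt m}+O_P(\tau^{-1/2-c}),$$

*where $(Z,Z')\rightsquigarrow N(0,\mathcal J^{-1})\otimes N(0,s_\xi^2)$. At the fitted values, $(m\tau)^{-1}\sum_iU_iU_i^\top\to\mathcal J$ in probability.*

Theorem 1 gives a centred normal limit for $\sqrt m(\hat\eta-\eta^*)$ whenever $m=o(\tau^{1+2c})$, which contains the whole range of Xu et al. The limit is carried by $\gamma$ alone. For the estimator of Section 3, the nonsingular covariance in their statement must therefore be replaced by a singular one.

The next theorem identifies the bias. Its order $\omega_\tau$ is given in Table 1.

**Table 1.** Order of the bias and the resulting growth conditions.

| Smallest parameter | $\omega_\tau$ | $m\tau\omega_\tau^2\to0$ | $m\omega_\tau^2\to0$ |
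|---|---|---|---|
| $r>1$ | $1/\tau$ | $m\ll\tau$ | $m\ll\tau^2$ |
| $r=1$ | $\log\tau/\tau$ | $m\ll\tau/\log^2\tau$ | $m\ll\tau^2/\log^2\tau$ |
| $\frac12\le r<1$ | $\tau^{-(1+r)/2}$ | $m\ll\tau^r$ | $m\ll\tau^{1+r}$ |
| $r<\frac12$ | $(\log\tau/\tau)^{(1+r)/2}$ | $m\ll\tau^r/(\log\tau)^{1+r}$ | $m\ll(\tau/\log\tau)^{1+r}$ |

**Theorem 2.** *Under A1–A3, for some $(Z,Z')$ with the limit in Theorem 1,*

$$\hat\beta-\beta^*=\frac Z{\sqrt{m\tau}}+\omega_\tau\{\beta_1+o_P(1)\},\qquad\hat\gamma-\gamma^*=\frac{Z'}{\sqrt m}+O_P(\omega_\tau).$$

*Consequently, when $\beta_1\ne0$:*

1. *$\sqrt{m\tau}(\hat\beta-\beta^*)\rightsquigarrow N(0,\mathcal J^{-1})$ if and only if $m\tau\omega_\tau^2\to0$.*
2. *$\sqrt m(\hat\eta-\eta^*)\rightsquigarrow(0,N(0,s_\xi^2))$ if and only if $m\omega_\tau^2\to0$.*

*The "if" statements also hold when $\beta_1=0$.*

The regimes have a simple interpretation. Because topics are hidden, a transition probability below $\tau^{-1/2}$ cannot be distinguished from zero. A fraction of order $\tau^{-r/2}$ of the examinees has such an entry, and each contributes a systematic error of order $\tau^{-1/2}$. When $r<1/2$, the ELBO also shrinks entries below a multiple of $\sqrt{\log\tau/\tau}$ almost to zero, which reverses the sign of their contribution.

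**Theorem 3.** *For all $V\ge K\ge3$ and $r>0$, there is a Dirichlet–gamma model with smallest Dirichlet parameter $r$ that satisfies A1–A3 and has $\beta_1\neq0$.*

Thus no condition in Table 1 can be weakened, even with correctly specified priors.

## 5 Conclusion

The topic matrix and the relative intensities are estimated more precisely than a $\sqrt m$ theory suggests. Wald intervals for them can be formed from the M-step gradients, and Table 1 says when they are centred.

The results concern the global maximizer of the ELBO with fixed hyperparameters. The exact bias requires A3, whose absolute exponent we have not optimized. Without A3, only the bound in Theorem 1 is proved. Other rates may occur there, since a rare but unusually slow transition can be recognized from its gap time.

## Appendix A: Notations and Assumptions

Define

$$\delta=\delta(\Lambda)=\min_{k,i,l}\ \sum_{i':\ h^*_{ki'}\le h^*_{ki},\ h^*_{i'l}\le h^*_{il}}\lambda_{ki'}\lambda_{i'l}.$$

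This measures how easily a two-step route can be replaced by one that is no faster. It satisfies $\lambda_{\min}^2\le\delta\le\min_{k,l}(\Lambda^2)_{kl}$.

For an entry $j=(k,l)$, let $\Lambda^\circ$ be $\Lambda$ with that entry set to zero and row $k$ renormalized. Under the Dirichlet prior, $\lambda_j\sim\mathrm{Beta}(r_j,r_{k+}-r_j)$ is independent of $\Lambda^\circ$. Write $E_j^\circ$ for prior expectation over $\Lambda^\circ$.

- **A1 (Identifiability).** The parameter space is a compact product $\mathcal B\times[\gamma_-,\gamma_+]$ with $\eta^*$ in its interior. The entries of $p^0$, and of $B$ on $\mathcal B$, are positive. The matrix $B^*$ has rank $K$, and no nontrivial relabelling of $\beta^*$ lies in $\mathcal B$.
- **A2 (Random effects).** The true $\Lambda$ and $\xi$ are independent. The law of $\Lambda$ has a density $w$ with respect to its prior, continuous on the closed set of stochastic matrices. Also $E\xi=a/d$, and $Ee^{c\xi}+E\xi^{-c}<\infty$ for some $c>0$.
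- **A3 (Moments).** For the absolute constant $c_0$ fixed in Appendix B, $E\delta^{-c_0}<\infty$. For each $j$ with $r_j\le2$, $E_j^\circ\sup_{0<\lambda_j\le1/2}(w\delta^{-c_0})(\Lambda)<\infty$.

Each of the following implies A3.

1. The density $w$ vanishes near the boundary. In this case the proof gives the $r>1$ conclusion for all hyperparameters.
2. $r>2c_0$, with $G^*$ arbitrary.
3. Some topic $k_0$ has $\max(g^*_{kk_0},g^*_{k_0l})\le g^*_{kl}$ and $r_{kk_0},r_{k_0l}>2c_0$ for all $k,l$. Then $\delta\ge\min\lambda_{kk_0}\lambda_{k_0l}$, and the remaining $r_j$ are arbitrary.
4. $G^*$ is constant and $(K-3)r>c_0$. Apply the arithmetic–geometric mean inequality to $K-3$ edge-disjoint routes that avoid $j$.

**Information.** Lemma 3 shows that the limits $D_\alpha(\Lambda)=\lim T^{-1}\nabla^\alpha\ell^*$ exist. A direction is *tangent* if its $\Lambda$-part has zero row sums. Let $\dot\ell$ and $I$ be the restrictions of $\nabla\ell^*$ and $-D_2$ to tangent directions. Let $\Sigma$ be the inverse of $I_{\theta\theta}$, extended by zero on the orthogonal complement of those directions. Put

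$$\sigma_j^2=\Sigma_{jj},\qquad A=I_{\beta\theta}\Sigma,\qquad J=I_{\beta\beta}-AI_{\theta\beta},\qquad\mathcal J=E\xi\cdot EJ.$$

The columns of $A$ are $A_j$ and $A_\rho$. With $\pi$ the stationary law of $\Lambda$, let $\nu_k=\pi_k/\sum_{k',l}(\pi_{k'}\lambda_{k'l}/h^*_{k'l})$.

**Bias for $r>1$.** Let $\chi$ have $\Lambda$-coordinates $-(1-\lambda_{kl})/(2\nu_k)$ and all other coordinates zero. On tangent directions define

$$\bar Q(\Lambda)=\lim_{T\to\infty}T^{-1}E(\nabla^2\ell^*\,\Sigma\dot\ell_\theta\mid\Lambda,\xi)+\tfrac12\operatorname{tr}(\Sigma D_3)+D_2\chi,$$

where the trace contracts two $\theta$-indices. Then

$$\beta_1=\mathcal J^{-1}E\Big[\bar Q_\beta-A\bar Q_\theta-\sum_j(r_j-\tfrac12)A_j/\lambda_j\Big].\tag{2}$$

**Bias for $r\le1$.** With $\mathrm B$ the beta function,

$$\beta_1=-\kappa_r\,E\xi^{(1-r)/2}\,\mathcal J^{-1}\sum_{j=(k,l):\,r_j=r}\frac{E_j^\circ(wA_j\sigma_j^{r-1})(\Lambda^\circ)}{\mathrm B(r,r_{k+}-r)}.\tag{3}$$

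Here $\kappa_1=1/4$, and $\kappa_r=-(\frac12-r)^{(1+r)/2}/(1+r)$ for $r<1/2$. For $1/2\le r<1$ and $Z_0\sim N(0,1)$,

$$\kappa_r=\frac12\int_0^\infty x^{r-1}E\Big\{\sqrt{(x+Z_0)^2+4r-2}-(x+Z_0)\Big\}dx.$$

## Appendix B: Analysis of One Examinee

We condition on $(\Lambda,\xi)$, with $\Lambda$ positive. Constants $c,C$ do not depend on $(\Lambda,\xi,\tau)$, but may depend on the order $p$ of a norm. The symbol $\Upsilon$ denotes $C\delta^{-n}$, where the absolute integer $n$ may change between occurrences. Only finitely many $n$ occur, and $c_0$ is 100 times the largest.

An examinee is *typical* if $\tau^{c_1-1}\le\xi\le\log^2\tau$. By A2 we can fix a small $c_1>0$ such that, unconditionally,

$$E[(1+T)^2;\text{ not typical}]\to0.\tag{4}$$

A typical examinee is *regular* if $\delta^{-c_0}\le T$, in which case $\Upsilon\le CT^{1/100}$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\tau^{-p})$ for every $p$, uniformly over the examinees considered. We write $Y\prec x$, or $Y=O_\prec(x)$, if $|Y|\le T^\varepsilon x$ w.o.p. for every $\varepsilon>0$.

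The gaps are $y_n=\mathsf e_n/h^*_{z_{n-1}z_n}$ with independent standard exponentials $\mathsf e_n$. Hence $\|N\|_p\le C(1+T)$. For typical examinees, w.o.p. $\max_{n\le N}y_n\le\log^2\tau$, $N\asymp X\asymp T$ and $\tilde\rho\asymp1$.

The first lemma uses the Stirling expansion familiar from Hosino, Watanabe and Watanabe (2005).

**Lemma 1.** *Always, $|\nabla_\eta\mathcal E|\le CN$ and $T|\tilde\rho-1|\le C(N+T)$. For typical examinees, w.o.p. and for all $q,\eta$,*

$$\mathcal E(q,\eta)=\max_{\theta'}\{E_q\ell_c(z;\beta,\theta')+H(q)\}+\operatorname{Pen}(n)+a\log\xi-\tfrac12\log N+O(1+\xi).\tag{5}$$

*Here $\Lambda'$ is stochastic, $H$ is entropy, and*

$$\operatorname{Pen}(n)=\sum_j(r_j-\tfrac12)\log(1+n_j)-\sum_k(r_{k+}-\tfrac12)\log(1+n_{k+}).$$

*At a maximizer $q$,*

$$\ell(\beta,\theta)-C\log^2\tau\le f(\eta)\le\ell(\beta,\tilde\theta)\le\ell(\beta,\bar\theta).\tag{6}$$

*Proof.* We have $\nabla_\beta\mathcal E=E_q\nabla_\beta\ell_c(z;\beta,\tilde\theta)$ and $\partial_\gamma\mathcal E=d'\tilde\rho-a$. The first claims follow from $\tilde\rho(d'+X)=a+N$ and $X\ge cT$.

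For (5), insert $\log\Gamma(n+s)=n\log n-n+(s-\frac12)\log(1+n)+O(1)$, valid uniformly in $n\ge0$, into the Dirichlet and gamma normalizing constants.

Taking $q$ to be the posterior at $(\beta,\theta)$ gives the first inequality in (6). At a maximizer, $f$ equals $\ell(\beta,\tilde\theta)+N(E\log\rho-\log\tilde\rho)$ minus two Kullback–Leibler divergences. Jensen's inequality gives the second inequality, and also $\tilde\Lambda\le\bar\Lambda$, which gives the third. ∎

The next lemma needs no mixing. It combines tests based on block frequencies, as in Gassiat and Rousseau (2014), with the spectral argument of Chang (1996) and Anandkumar, Hsu and Kakade (2012). Fix a compact set $\mathcal K$ of positive invertible stochastic matrices with $P(\Lambda\in\mathcal K)>0$.

**Lemma 2.** *For typical examinees the following holds w.o.p., simultaneously for $\beta\in\mathcal B$, stochastic $\Lambda'$, and $\rho$ in a fixed compact subset of $(0,\infty)$. The quantity $\mathcal D^2=\{\ell^*-\ell(\beta,\theta')+C\log^2\tau\}/T$ is positive, and*

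(i) *$\delta|\Lambda'-\Lambda|+|\rho-1|\le C(\mathcal D+|\beta-\beta^*|)$;*

(ii) *$|\beta-\beta^*|\le C\mathcal D$ if $\Lambda\in\mathcal K$.*

*Proof.* Consider the statistics $1\{(e_2,e_3,e_4)=(u,v,v')\}$ and $1\{(e_2,e_3)=(u,v)\}e^{-y_3}$. Let $M(\mu',\beta,\theta')$ be their mean when $z_2\sim\mu'$. Let $\hat M$ be their average over the first $n_0=\lfloor cT\rfloor$ blocks of four steps, where $c$ is small enough that $N\ge4n_0$ w.o.p. Let $\mathsf d(\beta,\theta')$ be the distance from $\hat M$ to the set of $M(\mu',\beta,\theta')$ with $\mu'$ in the convex hull of the rows of $\Lambda'^2$.

Under $(\beta,\theta')$, the conditional mean of each block given the complete past lies in this convex set. Azuma's inequality gives $E_{\beta,\theta'}e^{cT\mathsf d^2}\le C$. Changing measure at the stopping time $N$ yields

$$E\big[\exp\{\ell(\beta,\theta')-\ell^*+cT\mathsf d^2\};\,N\ge4n_0\big]\le C.$$

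Discretize $\beta$ and $\rho$ at mesh $1/T$. Round the entries of $\Lambda'$ up to multiples of $1/T$ and renormalize, obtaining $\Lambda''$ with $\Lambda'\le(1+K/T)\Lambda''$. W.o.p. this lowers the exponent by at most $C$. The grid has polynomial size, so a union bound shows that w.o.p. the exponent is at most $\log^2\tau$ everywhere.

Apply this at $(\beta,\theta')$ and at the truth. We obtain laws $\mu',\mu$ with $\min_k\mu_k\ge\delta$ and

$$|M(\mu',\beta,\theta')-M(\mu,\beta^*,\theta)|\le C\mathcal D.$$

For (i), replace $\beta$ by $\beta^*$ at cost $C|\beta-\beta^*|$. Apply a right inverse $B^+$ of $B^*$ to both indices of the pair statistics. This recovers $\mu'_k\lambda'_{kl}$ and $\mu'_k\lambda'_{kl}\rho h^*_{kl}/(1+\rho h^*_{kl})$ to the stated accuracy. Row sums give $\mu'$, and hence the bound on $\Lambda'$. A pair with $\mu_k\lambda_{kl}\ge K^{-2}$ gives the bound on $\rho$.

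For (ii), we may assume that $\mathcal D$ is small. The triple statistics give

$$O_v=(B^+)^\top M_{\cdot v\cdot}B^+=(BB^+)^\top\operatorname{diag}(\mu')\Lambda'\operatorname{diag}(b_{\cdot v})\Lambda'BB^+.$$

Their sum $O$ is close to $\operatorname{diag}(\mu)\Lambda^2$, so it has a bounded inverse. The matrices $O^{-1}O_v$ are simultaneously similar to $\operatorname{diag}(b_{\cdot v})$. The rows of $B^*$ are distinct, so a fixed linear combination of these matrices has simple eigenvalues at the truth. Its eigenprojections are locally Lipschitz, uniformly over $\mathcal K$. Hence $|B-B^*|\le C\mathcal D$ after relabelling. The pair statistics then recover every $\rho h_{kl}$, and so $h$, to the same accuracy. A1 excludes a nontrivial relabelling. ∎

The cumulant method in the next proof follows Bickel, Ritov and Rydén (2002). We need a version that remains valid as entries of $\Lambda$ tend to zero.

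**Lemma 3.** *The tensors $D_1,D_2,D_3$ exist, are continuous on $\{\delta>0\}$, and are bounded by $\Upsilon$. For regular examinees:*

(a) *$\|\nabla^\alpha\ell^*-TD_\alpha\|_p\le\Upsilon\sqrt T$ for $1\le\alpha\le3$. Also $\nabla^\alpha\ell\prec\Upsilon T$ for $1\le\alpha\le4$, uniformly over parameters with $\Lambda'\ge0$ within $T^{-1/4}$ of the truth.*

(b) *The $\lambda_{kl}$-coordinate of $D_1$ is $\nu_k\ge c\delta$. The score $\dot\ell$ has mean zero and covariance $TI+O(\Upsilon\sqrt T)$. If $\Lambda\to\Lambda_0$ with $\delta(\Lambda_0)>0$, then $\dot\ell/\sqrt T\rightsquigarrow N(0,I(\Lambda_0))$. The limit defining $\bar Q$ exists, and $|\bar Q|\le\Upsilon$.*

(c) *$|I_{\beta\beta}|\le C$ and $I_{\theta\theta}[u,u]\ge c(\delta^2|u_\Lambda|^2+u_\rho^2)$. On $\mathcal K$, $I$ is positive definite.*

*Proof. Step 1: blocks.* The log-likelihood after $n$ steps is $\ell_n=\log\mathbf 1^\top M_0\cdots M_n\mathbf 1$, where $M_0=\operatorname{diag}(p_k^0b_{ke_0})$ and $M_n(k,l)=\lambda'_{kl}b_{le_n}\rho h_{kl}e^{-\rho h_{kl}y_n}$.

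Consider parameters in the stated neighbourhood with $|\rho h-h^*|y_n\le C$ for the gaps involved. This always includes the truth, and w.o.p. includes the whole neighbourhood. With $\tilde M_n(k,l)=e^{-h^*_{kl}y_n}$, we have entrywise

$$|\nabla^\alpha M_n|\le C(1+y_n)^\alpha\tilde M_n,\qquad M_nM_{n+1}\ge c\delta\,\tilde M_n\tilde M_{n+1},\qquad M_n\mathbf 1\ge c\delta\,\tilde M_n\mathbf 1.$$

The last two bounds follow from the definition of $\delta$. Hence a product $P$ of two or three consecutive factors, with total gap $\bar y$, satisfies

$$|\nabla^\alpha\log P(k,l)|\le\Upsilon(1+\bar y)^4,\qquad0\le\alpha\le4.\tag{7}$$

The same bound holds for its row and column sums, after multiplication by $M_0$, and for the derivatives of $\ell_n$ with $n\le3$.

*Step 2: local decomposition.* Put $P_t=M_{2t-1}M_{2t}$, with total gap $\bar y_t$. Let $L_{s,t}=\log\mathbf 1^\top P_s\cdots P_t\mathbf 1$, with $L_{s,t}=0$ for $s>t$, and

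$$W_{s,t}=L_{s,t}-L_{s+1,t}-L_{s,t-1}+L_{s+1,t-1}.$$

Then $L_{1,n}=\sum_{1\le s\le t\le n}W_{s,t}$. For $t-s\ge2$,

$$W_{s,t}=\int_0^1\!\!\int_0^1\partial_u\partial_{u'}\log\sum_{k,l}(\mathbf 1^\top P_s)_k^{u}\,(P_{s+1}\cdots P_{t-1})_{kl}\,(P_t\mathbf 1)_l^{u'}\,du\,du'.$$

The sum is the normalizing constant of an inhomogeneous Markov chain. The $\alpha$th derivative of the integrand is therefore a sum of $O((t-s)^\alpha)$ joint cumulants under that chain. Each has at most six arguments. The arguments are local functions bounded as in (7), and one lies at each end.

Some stretch of at least $(t-s)/5-2$ blocks splits the arguments into two groups. A cumulant is a polynomial in moments that vanishes when the groups are independent. It is thus at most $C$ times the product of the sup norms times the Dobrushin contraction coefficient of the stretch.

If $\mathsf e_{2i-1}+\mathsf e_{2i}\le1$, the entries of $P_i$ lie in $[c\delta,C]$, so that step has coefficient at most $1-c\delta$. These events are independent. Hölder's inequality now gives

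$$\big\|\sup|\nabla^\alpha W_{s,t}|\big\|_p\le\Upsilon e^{-c\delta(t-s)},\qquad1\le\alpha\le4,\tag{8}$$

with the supremum over the parameters of Step 1. For $t-s\le1$, (8) follows directly from (7). To represent $\ell_n$, absorb $M_0$ into the first block and any unpaired factor into the last. This preserves (8) and proves the second part of (a).

*Step 3: limits.* Extend the true process to a two-sided stationary one, with complete-data block filtration $\mathcal F_t$. The actual initial law has density at most $1/\delta$ with respect to $\pi$, so moment bounds and martingale properties transfer.

Put $\zeta_t=\sum_{s\le t}\nabla^\alpha W_{s,t}$ at the truth, and $D_\alpha=E\zeta_0/E\bar y_0$. By (8) the series converges locally uniformly in $\Lambda$, which gives continuity and the bound on $D_\alpha$. Moreover, $\|\nabla^\alpha\ell_n-\sum_{1\le t\le n/2}\zeta_t\|_p\le\Upsilon$.

Split the series at $s=t/2$ and use $\Lambda^2\ge\delta$. This gives

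$$\|E(\zeta_t-D_\alpha\bar y_t\mid\mathcal F_0)\|_p\le\Upsilon e^{-c\delta t}.$$

Summing these conditional expectations gives Gordin's decomposition $\zeta_t-D_\alpha\bar y_t=d_t^{(\alpha)}+k_{t-1}-k_t$. Here $d_t^{(\alpha)}$ are stationary martingale differences, and all terms have $L^p$ norm at most $\Upsilon$. Stop at $\lceil N/2\rceil$, and bound the end terms and the overshoot by maxima. Then

$$\nabla^\alpha\ell^*=TD_\alpha+\sum_{t=1}^{\lceil N/2\rceil}d_t^{(\alpha)}+O_{L^p}(\Upsilon T^{1/4}).$$

Burkholder's inequality completes (a). The average $T^{-1}\sum d_t^{(2)}\otimes d_t^{(1)}$ converges by the ergodic theorem and is bounded in $L^2$, so its mean converges.

The tangent score is a martingale in the observed filtration. If $u_n$ are its increments, $\nabla^2\ell_n+\sum_{i\le n}u_iu_i^\top$ is also a martingale. Both have increments with $L^p$ norm at most $\Upsilon$. Optional stopping gives the mean and covariance in (b). Together with the preceding paragraph, it also gives the claims about $\bar Q$.

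Along $\Lambda\to\Lambda_0$ we have $T^{-1}\sum_{n\le N}u_nu_n^\top\to I(\Lambda_0)$ in probability and $T^{-1}E\max_{n\le N}|u_n|^2\to0$. These two conditions imply the normal limit (Hall & Heyde, 1980, Theorem 3.2). Finally, $E\lambda_{kl}\partial_{kl}\ell^*$ is the expected number of $k\to l$ transitions, which identifies $\nu_k$.

*Step 4: information.* As a log-sum-exp, $\ell$ satisfies, for bounded $\rho$,

$$\nabla_\beta^2\ell\succeq-C\Big(N+\sum_{n\le N}y_n\Big)\mathrm{Id}.\tag{9}$$

This bounds $I_{\beta\beta}$. Now fix a positive $\Lambda$ and move the parameter by $T^{-2/5}u$ in a tangent direction. By (a) and (b), $\mathcal D^2=T^{-4/5}\{I[u,u]/2+o_P(1)\}$. Lemma 2 gives the remaining claims of (c). The bounds extend to $\{\delta>0\}$ by continuity. ∎

Lemma 3 and the Cauchy–Schwarz inequality give

$$|\Sigma|+|A|+\sigma_j^{-1}\le\Upsilon,\qquad|J|+|A_\rho|+\Sigma_{\rho\rho}\le C.\tag{10}$$

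We now turn to the variational equations. The function $\phi(t)=e^{\psi(t)}-t+\frac12$ is continuous, positive and bounded on $(0,\infty)$, and tends to zero at infinity. This is the half-count offset discussed by Asuncion, Welling, Smyth and Teh (2009). Define $F$ by

$$\tilde\lambda_jF_j=r_j-\tfrac12+\phi(r_j+n_j),\qquad F_\rho=a/\tilde\rho-d'.\tag{11}$$

At a maximizer, $n_j=\tilde\lambda_j\partial_j\ell(\beta,\tilde\theta)$ and $\partial_\rho\ell=N/\tilde\rho-X$. By (1),

$$\partial_{kl}\ell(\beta,\tilde\theta)=e^{\psi(r_{k+}+n_{k+})}-F_{kl},\qquad\partial_\rho\ell(\beta,\tilde\theta)=-F_\rho.\tag{12}$$

Thus $\nabla_\theta\ell=-F$ on tangent directions. Put $U'=T(\tilde\rho-1)$, $S=\dot\ell_\beta-A\dot\ell_\theta$ and $\Delta=(\beta-\beta^*,\bar\theta-\theta)$.

**Lemma 4.** *The following hold uniformly over $\eta$ with $|\beta-\beta^*|\le\tau^{-1/2}\log^2\tau$ and over maximizers $q$.*

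(a) *For typical examinees, $|U|+|U'|\prec\sqrt T$.*

(b) *For regular examinees, $\Delta\prec\delta^{-1}T^{-1/2}$, w.o.p. $|\tilde\theta-\bar\theta|\le C/(\delta T)$, and*

$$T\Delta_\theta=\Sigma(\dot\ell_\theta+F+Q_\theta)-TA^\top\Delta_\beta,\qquad U=S-TJ\Delta_\beta-AF+Q_\beta-AQ_\theta,\tag{13}$$

*where*

$$Q=(\nabla^2\ell^*-TD_2)\Delta+\tfrac T2D_3[\Delta,\Delta]+TD_2(\tilde\theta-\bar\theta)+O_\prec(\Upsilon T^{-1/2})\prec\Upsilon.\tag{14}$$

*Also $|F_j|\le C/\lambda_j$ w.o.p. when $\lambda_j\ge\delta^{-1}T^{\varepsilon-1/2}$, and in all cases*

$$F_j\prec\Upsilon\min(\sqrt T,1/\lambda_j).\tag{15}$$

*Proof.* Suppose a function has Hessian at least $-CT\,\mathrm{Id}$ and is within $O_\prec(1)$ of its supremum at a point near $\beta^*$. A step of length $T^{-1/2}$ shows that its gradient there is $O_\prec(\sqrt T)$.

By (9) and Lemma 2, this applies to $\ell(\cdot,\theta)$ at $\beta^*$. Hence $\ell(\beta,\theta)\ge\ell^*-O_\prec(1)$. By (6), the same lower bound holds at $(\beta,\tilde\theta)$ and $(\beta,\bar\theta)$. Since $\ell(\cdot,\tilde\theta)\le\ell(\cdot,\bar\theta)\le\ell^*+C\log^2\tau$, a second application bounds $U$. Lemma 2(i) bounds $U'$ and $\Delta$.

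Transitions into and out of a topic differ in number by at most one. Applying this twice gives

$$n_{l+}=\sum_kn_{k+}(\bar\Lambda^2)_{kl}+O(1)\ge c\delta T,$$

and (1) then bounds $\tilde\theta-\bar\theta$. Taylor's theorem gives $\nabla\ell(\beta,\tilde\theta)=\dot\ell-TI\Delta+Q$ on tangent directions, with $Q$ as in (14). Solving with (12) gives (13).

Within distance $O_\prec(\Upsilon T^{-1/2})$ of the truth, Lemma 3 gives

$$\partial_{kl}\ell=T\nu_k+O_\prec(\Upsilon\sqrt T).\tag{16}$$

By (12), entries of $F$ in one row therefore differ by $O_\prec(\Upsilon\sqrt T)$. By (11), $|F_j|\le C/\tilde\lambda_j$, which is bounded at the largest entry of the row. Thus $F_j\prec\Upsilon\sqrt T$. If $\lambda_j\ge\delta^{-1}T^{\varepsilon-1/2}$, then $\tilde\lambda_j\ge\lambda_j/2$ w.o.p. The two bounds together give (15). ∎

## Appendix C: Proof of Theorem 1

**Preliminary rate.** For typical examinees, (6) and Lemma 2 give, w.o.p. and for all $\eta$,

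$$f(\eta)-f(\eta^*)\le C\log^2\tau-cT\,1\{\Lambda\in\mathcal K\}|\beta-\beta^*|^2.$$

In all other cases the left side is at most $CN$, which contributes $o(1)$ in expectation by (4). Sum over examinees at $\hat\eta$ and apply the law of large numbers. This gives $\hat\beta-\beta^*=O_P(\tau^{-1/2}\log\tau)$. With probability tending to one, $\hat\beta$ therefore lies in the range of Lemma 4 and $\sum_iU_i=0$.

**Remainders.** Define $\mathcal R$ and $\mathcal R'$ by

$$U=(S-TJ\Delta_\beta)1_{\rm reg}+\mathcal R,\qquad U'=\{(\Sigma\dot\ell_\theta)_\rho-TA_\rho^\top\Delta_\beta\}1_{\rm reg}+\mathcal R',\tag{17}$$

where $1_{\rm reg}$ indicates a regular examinee. By Lemmas 1 and 3, their moments grow at most polynomially in $T$. Complements of w.o.p. events are therefore negligible, and by (4) so are examinees who are not typical.

If $\lambda_{\min}\ge T^{-1/(2c_0)}$, a typical examinee is regular, and (13)–(15) give $|\mathcal R|+|\mathcal R'|\prec T^{1/4}$. The opposite case has probability at most $CT^{-r/(2c_0)}$ given $\xi$. There, Lemma 4(a), Lemma 3(b) and (10) bound the conditional second moments by $CT^{1+\varepsilon}$. Hence, with the supremum over the range of Lemma 4,

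$$E\sup(|\mathcal R|^2+|\mathcal R'|^2)=O(\tau^{1-2c}).\tag{18}$$

**Limit.** Let $\mathcal J_m=m^{-1}\sum_i\xi_iJ_i1_{{\rm reg},i}$. By (10), $\mathcal J_m\to\mathcal J$ in probability, and $\mathcal J$ is positive definite by Lemma 3(c). Summing (17) gives

$$\mathcal J_m(\hat\beta-\beta^*)=\frac1{m\tau}\sum_i(S_i1_{{\rm reg},i}+\mathcal R_i).\tag{19}$$

With the factors $q_i(\rho)$ held fixed, the ELBO depends on $\gamma$ through the concave function $-ma\gamma-de^{-\gamma}\sum_i\xi_i\tilde\rho_i$. Its unconstrained maximizer satisfies

$$e^{\gamma}=\frac d{am}\sum_i\xi_i+\frac d{am\tau}\sum_iU_i'.\tag{20}$$

By (10) and (17)–(19), the last term is $O_P((m\tau)^{-1/2}+\tau^{-1/2-c})$. The maximizer is therefore interior, and equals $\hat\gamma$, with probability tending to one.

By Lemma 3(b), $(S1_{\rm reg}/\sqrt\tau,\xi)$ converges in law and in second moments to $(\sqrt\xi J^{1/2}Z_1,\xi)$, where $Z_1$ is an independent standard normal vector. The squares are thus uniformly integrable, so Lindeberg's condition holds for any $m\to\infty$. Since $E(S\mid\Lambda,\xi)=0$, the first component is centred and uncorrelated with the second. Equations (18)–(20) now give both expansions.

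Finally, (17) and (18) give

$$(m\tau)^{-1}\sum_i|U_i-S_i1_{{\rm reg},i}|^2=O_P(\tau|\hat\beta-\beta^*|^2+\tau^{-2c})=o_P(1).$$

The law of large numbers for uniformly integrable arrays proves the last assertion. ∎

## Appendix D: Proof of Theorem 2

By Theorem 1, there is a deterministic $\iota\to0$ such that $\hat\eta$ lies in $\{\sqrt\tau|\beta-\beta^*|+|\gamma|\le\iota\}$ with probability tending to one. Choose $\eta$ in this set, and a maximizer $q$, as arbitrary measurable functions of one examinee's data and random effects. We show that for every such choice

$$E\mathcal R=\tau\omega_\tau\{\mathcal J\beta_1+o(1)\},\qquad E\mathcal R'=O(\tau\omega_\tau).\tag{21}$$

This suffices. The choices that maximize and minimize a coordinate give i.i.d. upper and lower bounds for the fitted remainders. By (18) and Chebyshev's inequality, their sums differ from their means by $o_P(\sqrt{m\tau})$. The theorem then follows from (19) and (20).

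Typical examinees who are not regular contribute at most $CT^{1/2+\varepsilon}P(\delta^{-c_0}>T\mid\xi)=o(1)$, by A3. We may therefore restrict all expectations to regular examinees and to the w.o.p. events above. There,

$$\mathcal R=Q_\beta-AQ_\theta-AF,\qquad\mathcal R'=\{\Sigma(Q_\theta+F)\}_\rho.$$

We treat $\mathcal R$. The same steps apply to $\mathcal R'$, with the $\rho$-row of $\Sigma$ in place of $-A$.

### D.1 Interior terms

The event $\lambda_{\min}<T^{-1/4}$ contributes $o(1)$ to $E\Upsilon|Q|$, by (14), A3 and Cauchy–Schwarz. Off this event, (13) and (15) give

$$\sqrt T|\Delta|\le\Upsilon(1+\sqrt\xi+|\dot\ell|/\sqrt T).$$

Hence the conditional $L^2$ norm of $Q$ is at most $\Upsilon(1+\xi)$.

For fixed $(\Lambda,\xi)$, we have $\sqrt T\Delta=(0,\Sigma\dot\ell_\theta/\sqrt T)+o_P(1)$. Also $T(\tilde\theta-\bar\theta)\to\chi$, by (1) and (16). Equation (14) and dominated convergence give

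$$E(Q_\beta-AQ_\theta)\to E(\bar Q_\beta-A\bar Q_\theta).$$

Similarly, $EA_\rho F_\rho\to EA_\rho\cdot E(a-d\xi)=0$.

Suppose $r_j>1$. By A3, with Cauchy–Schwarz if $r_j>2$, there is $s\in(1,2)$ with $E\Upsilon\lambda_j^{-s}<\infty$. By (15), the event $\lambda_j<\delta^{-1}T^{\varepsilon-1/2}$ contributes $O(T^{(1-s)/2+3\varepsilon})=o(1)$ to $EA_jF_j$. Elsewhere $|F_j|\le C/\lambda_j$, so (11) and dominated convergence give

$$EA_jF_j\to(r_j-\tfrac12)E(A_j/\lambda_j).$$

This proves (21) for $r>1$, with the constant (2).

### D.2 Boundary terms

Suppose $r_j\le1$, and write $r$ for $r_j$ in this subsection. We integrate over $\lambda_j$ with $(\Lambda^\circ,\xi)$ fixed.

The range $\lambda_j>1/2$ contributes $O(1)$. By (15), A3 and Cauchy–Schwarz, the event that another entry of $\Lambda^\circ$ is below $T^{-1/4}$ contributes $O(T^{(1-r)/2-r/8+\varepsilon})$. Both are negligible and are discarded. All coordinates of $F$ other than $F_j$ are then $O(T^{1/4})$.

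Put

$$x=\frac{\sqrt T\lambda_j}{\sigma_j},\qquad u=\frac{\sqrt T\tilde\lambda_j}{\sigma_j}>0,\qquad v=\frac{\sigma_jF_j}{\sqrt T}.$$

Equations (11) and (13) become

$$u=x+Y+v,\qquad uv=r-\tfrac12+\phi(r+n_j),\tag{22}$$

where

$$Y=\frac{(\Sigma\dot\ell_\theta)_j}{\sigma_j\sqrt T}+O(\Upsilon\iota\sqrt\xi+T^{-1/5}),\qquad\|Y\|_p\le\Upsilon(1+\sqrt\xi).$$

If $w(\Lambda^\circ)=0$, then $w\Upsilon\le w^{1/2}(w\Upsilon^2)^{1/2}\to0$ as $\lambda_j\to0$, so such points add nothing to the limits below. For almost every other $\Lambda^\circ$, A3 gives $\delta(\Lambda^\circ)>0$. As $\lambda_j\to0$ we then have $Y\rightsquigarrow N(0,1)$, and $n_j\asymp u\sqrt T$ by (16).

**Case $1/2\le r<1$.** Here $uv>0$, so (22) gives

$$v=\tfrac12\Big\{\sqrt{(x+Y)^2+4uv}-(x+Y)\Big\},\qquad0<v\le\frac{C(1+|Y|)^2}{1+x}.\tag{23}$$

Moreover, $n_j\to\infty$ in probability. Indeed, bounded $n_j$ would give $u=O(T^{-1/2})$ and $uv\ge c$, contradicting $v\prec\Upsilon$. Thus $uv\to r-\frac12$.

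Substitute $t=\sqrt T\lambda_j$. By (23), the normalized integrand is dominated by

$$\sup_{\lambda_j}(w\Upsilon)\,(1+\xi)^2\,\frac{t^{r-1}}{1+t},$$

which is integrable. Therefore

$$\tau^{-(1-r)/2}EA_jF_j\to\kappa_r\,E\xi^{(1-r)/2}\,\frac{E_j^\circ(wA_j\sigma_j^{r-1})}{\mathrm B(r,r_{k+}-r)}.\tag{24}$$

**Case $r=1$.** The bound (23) still holds, so the range $\lambda_j<T^{-1/2}$ contributes $O(1)$. Elsewhere put $\lambda_j=T^{-t}$ with $0<t<1/2$. Then $x\to\infty$ and $\lambda_jF_j=xv\to1/2$, with domination from (23). Since $|d\lambda_j|/\lambda_j=\log T\,dt$, (24) holds with normalization $1/\log\tau$ and $\kappa_1=1/4$.

**Case $r<1/2$.** Now (22) can have several solutions, and we must compare their ELBO values. Let

$$\theta(s)=\bar\theta+\frac{s\,\Sigma_{\cdot j}}{\sigma_j\sqrt T},\qquad s\ge s_0=-\frac{\sqrt T\bar\lambda_j}{\sigma_j},\quad s\prec\Upsilon.$$

Its matrix is stochastic, and its $j$th entry vanishes at $s_0=-u+o(1)$. By (12) and Lemma 3,

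$$\ell(\beta,\theta(s))=\ell(\beta,\bar\theta)-sv-s^2/2+o(1).$$

For the maximizing $q$, the maximum in (5) is attained at $((n_{kl}/n_{k+}),N/X)$. This point differs from $\bar\theta$ by a tangent vector of size $O_\prec(\Upsilon/T)$, so that maximum is at most $\ell(\beta,\bar\theta)+o(1)$. For the posterior law at $\theta(s)$, with counts $n(s)$, it is at least $\ell(\beta,\theta(s))$. Optimality of $q$ therefore gives

$$-sv-s^2/2\le\operatorname{Pen}(n)-\operatorname{Pen}(n(s))+C(1+\xi).\tag{25}$$

If $v<0$, taking $s=-v$ shows that $v^2\le C(\log T+\xi)$. If $v>0$, (22) gives $v\le|Y|+C$. When $x$ exceeds a large multiple of $(\log T+\xi+Y^2)^{1/2}$, these bounds imply $u\ge x/2$, and so $|v|\le C/x$. Altogether,

$$|v|\le\frac{C(\log T+\xi+Y^2)}{\sqrt{\log T}+x}.\tag{26}$$

Now fix $(\Lambda^\circ,\xi)$ and let $x/\sqrt{\log T}\to t>0$. By (16), all counts other than the $j$th have exact order $T$. The right side of (25) is thus

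$$(\tfrac12-r)\log\frac{1+n_j(s)}{1+n_j}+O(1).$$

Since $uv$ is bounded and $u-v=x+O_P(1)$, one of two alternatives holds.

- *$u=o(1)$ and $v=-x+O_P(1)$.* Take $s=-v$, so that $n_j(s)\asymp\sqrt{T\log T}$. Then (25) forces $t^2\le\frac12-r$.
- *$v=o(1)$ and $u=x+O_P(1)$.* Take $s=s_0$, so that $n_j(s)=0$ while $n_j\asymp\sqrt{T\log T}$. Then (25) forces $t^2\ge\frac12-r$.

Hence, with $t_0=(\frac12-r)^{1/2}$ and $t\ne t_0$,

$$v/\sqrt{\log T}\to-t\,1\{t<t_0\}\quad\text{in probability}.$$

The bound (26) justifies dominated convergence. So (24) holds with the additional normalization $(\log\tau)^{-(1+r)/2}$ and with $\kappa_r=-\int_0^{t_0}t^r\,dt$.

The entries with the smallest $r_j$ dominate all other terms. Summing over them gives (21) with the constant (3). ∎

## Appendix E: Proof of Theorem 3

Take $G^*=0$ and $p^0$ uniform. Let

$$x_1=(1,-1,0,\dots,0)^\top,\qquad x_2=(-\tfrac12,-\tfrac12,1,0,\dots,0)^\top,\qquad\Lambda_s=(\mathbf 1\mathbf 1^\top-s\,x_1x_2^\top)/K.$$

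For $0\le s\le1$, $\Lambda_s$ is doubly stochastic and $\Lambda_s^2=\mathbf 1\mathbf 1^\top/K$. Thus $\delta=1/K$. The only zero of $\Lambda_1$ is at $j=(1,3)$.

Let $b^*_{kv}=(1+\epsilon c_{kv})/V$, where $(c_{kv})$ has rank $K-1$ and zero row and column sums. For small $\epsilon>0$, $B^*$ is positive, has rank $K$, and has a right inverse with $|B^+|=O(1/\epsilon)$. We first show that $A_j(\Lambda_1)\ne0$ for small $\epsilon$.

The gaps factor out of the likelihood. Expanding $E\prod_t(1+\epsilon c_{z_te_t})$ under $\Lambda_s$ shows that the log-likelihood has second-order Taylor polynomial in $\epsilon$ equal to

$$\text{const}-\frac{\epsilon^2s}{K^2}\sum_t(c_{\cdot e_{t-1}}^\top x_1)(x_2^\top c_{\cdot e_t}).$$

The operator $2\partial_s-\epsilon\partial_\epsilon$ annihilates this polynomial at $s=1$. Without the gaps, (8) holds for every event sequence, uniformly in small $\epsilon$. Each block increment of the score in this direction is therefore $O(\epsilon^3)$. Writing the direction as $u=(u_\beta,u_\theta)$, we obtain $I[u,u]=O(\epsilon^6)$. Also $(u_\theta)_j=-2/K$.

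When $\beta=\beta^*$, the constant in Lemma 2(i) is $O(|B^+|^2)$. Step 4 of Lemma 3 then gives $\sigma_j=O(\epsilon^{-2})$. By Cauchy–Schwarz,

$$|A_j^\top u_\beta+(u_\theta)_j|=\big|I[(0,\Sigma_{\cdot j}),u]\big|\le\sigma_j\,I[u,u]^{1/2}=O(\epsilon).$$

Hence $A_j(\Lambda_1)\ne0$ for small $\epsilon$. Fix such an $\epsilon$ and a parameter space satisfying A1.

Set $r_j=r$, and $r_{j'}=L(\Lambda_1)_{j'}$ for $j'\ne j$, and draw the random effects from their priors. For large $L$, A3 holds by the third sufficient condition in Appendix A, with $k_0=2$. As $L\to\infty$, both $\Lambda$ and $\Lambda^\circ$ converge to $\Lambda_1$, and each moment of $\Upsilon$ is eventually bounded.

If $r\le1$, the sum in (3) has one term. Its numerator tends to $(A_j\sigma_j^{r-1})(\Lambda_1)\ne0$.

If $r>1$, lowering $r_j$ by one in the Dirichlet density shows that

$$E(A_j/\lambda_j)=\frac{L+r-1}{r-1}\{A_j(\Lambda_1)+o(1)\},$$

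while the other terms in the expectation in (2) stay bounded.

In both cases $\beta_1\ne0$ for large $L$. ∎
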